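\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}

\title{A Short Proof of Sparsity-Induced Recovery\\ in Matrix Tri-Factorisation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Matrix tri-factorisation models a table of relations as $R=ASB^T$, with a $k\times k$ latent matrix $S$. The main theorem of \citet{Mu26} asserts that, when $A$ and $B$ have sparse random rows, alternating minimisation recovers the rescaled factors at a geometric rate. Its proof uses thirteen lemmas and eight imported results. We give a proof with four short lemmas, whose only non-elementary input is the matrix Chernoff inequality. Coefficient errors are measured row by row in Euclidean norm, and each dictionary atom is controlled by its own normal equation. This also enlarges the admissible initial error and improves the contraction factor. The theorem is false exactly as printed, so we prove it with three corrections. Two restore conventions used in its original proof, and the third matters only when $\rank(S)<k/64$. Counterexamples show that none of the three can be omitted.
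\end{abstract}

\section{Introduction}

Relations between $n$ objects of one kind and $m$ objects of another form a matrix $R\in\mathbb R^{n\times m}$. A tri-factorisation $R=ASB^T$ explains them through $k$ latent components on each side, with $S$ recording how the components interact. The factors are far from unique in general. One would like to know whether they can be recovered when each object uses only a few components.

\citet{Mu26} approaches this question by turning the singular value decomposition (SVD) of $R$ into two dictionary learning problems. The principal result there, Theorem 19 (Auxiliary Recovery Guarantees), concerns alternating minimisation started near the truth. It asserts exact recovery of the supports, and geometric decay of the errors in the coefficients and in the latent matrix. The proof passes through restricted isometry constants, a noisy sparse recovery theorem, a perturbation formula for the dictionary, and separate probability estimates for the terms of that formula.

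We replace this chain by a direct argument. The contributions are the following.
\begin{itemize}
\item A short proof of a recovery guarantee (Theorem~\ref{thm:main}). For sparsity $s$, it allows an initial error of order $s^{-1}$ in place of $s^{-3/2}$, and contracts by $0.9\eta$ in place of $\eta\sqrt s$, where $\eta$ is Mu's rate parameter.
\item A deduction of Mu's theorem, with its constants and success probabilities, subject to three stated corrections (Corollary~\ref{cor:mu}).
\item Counterexamples to the uncorrected statement (Proposition~\ref{prop:false}). They justify the corrections and play no part in the recovery proof.
\end{itemize}

\section{Background and Related Work}

\subsection{Alternating Minimisation}

Updating a dictionary by least squares goes back to \citet{Eng99}. The closest analysis to ours is that of \citet{Aga16}, which \citet{Mu26} adapts to tri-factorisation. It proves convergence from an initial error of order $s^{-2}$, and needs neither centred coefficients nor a lower bound on their magnitudes. We keep three of its ideas: thresholding confines the coefficient error to the true support, normalisation removes the error along each atom, and the remaining error is governed by the rows that use that atom.

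Later analyses treat other iterations. \citet{Aro15} and \citet{Cha17} use gradient-type dictionary updates. \citet{Lia22} consider complete dictionaries. \citet{Rue23} obtain a much larger basin of convergence, with a thresholding decoder and fresh samples at each step. These results do not give Mu's theorem, and we know of no argument for it other than the original one.

\subsection{Tools Used in the Proof}

Our sparse coding lemma is the coherence argument of \citet{Don06}, written out for a perturbed dictionary. Our norm bound for sparse matrices is a form of the Schur test. The normal equation for a single atom is the fixed-point equation of the block coordinate update of \citet{Mai10}. The model and its reduction to dictionary learning are due to \citet{Mu26}. The simplification comes from the way these tools are combined.

\section{Problem Description}

\subsection{Notations}

Row $i$ and column $i$ of a matrix $Z$ are $Z^{(i)}$ and $Z_i$. Vectors are rows unless they are columns of a matrix. We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_\infty$ for the largest absolute entry, and $Z^\dagger$ for the pseudo-inverse. The smallest positive singular value of $R$ is $\sigma_R$. Each definition or claim about one side of the factorisation has a \emph{mirror image}, obtained by exchanging $A$ with $B$, $n$ with $m$, $U$ with $V$, and $R,S$ with their transposes.

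\subsection{Relation Generative Model}

Let $R=ASB^T$, where $A\in\mathbb R^{n\times k}$ and $B\in\mathbb R^{m\times k}$ are random and $S\in\mathbb R^{k\times k}$ is fixed, of rank $d$. We adopt Mu's assumptions, together with their mirror images.

\begin{assumption}[Supports]\label{as:1}
The supports of the rows of $A$ are independent uniform $s_A$-element subsets of $\{1,\dots,k\}$.
\end{assumption}
\begin{assumption}[Coefficients]
The values placed on these supports are independent of one another and of the supports. They have mean zero, variance $\sigma_A^2$, and magnitude in $[M^{(A)}_{\min},M^{(A)}_{\max}]$.
\end{assumption}
\begin{assumption}[Latent Norms]
All rows and columns of $S$ have norm in $[l_s,u_s]$, with $l_s>0$.
\end{assumption}
\begin{assumption}[Latent Incoherence]\label{as:4}
The cosine between two distinct rows, or two distinct columns, of $S$ has magnitude below $\mu_s/\sqrt d$.
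\end{assumption}

\subsection{Auxiliary Problem Construction}

Let $R=U\Sigma V^T$ be a compact SVD and put $F_B=SB^TV$. Normalising the rows of $F_B$ gives the dictionary $D_B$, whose rows are called atoms. Define
\[
Y_U=\frac{RV}{\sqrt{nm}},\qquad
X_A=\frac{A\diag\big(\|F_B^{(1)}\|,\dots,\|F_B^{(k)}\|\big)}{\sqrt{nm}}.
\]
Then $Y_U=X_AD_B$, and the mirror image is $Y_V=X_BD_A$. Moreover,
\begin{equation}\label{eq:R}
R=nm\,Y_U\Sigma^{-1}Y_V^T=X_A\tilde SX_B^T,\qquad \tilde S=nm\,D_B\Sigma^{-1}D_A^T .
\end{equation}
The task is to recover $X_A$, $X_B$ and $\tilde S$. Table~\ref{tab:const} lists the constants, which depend on a parameter $0<\Delta<1$.

\begin{table}[t]
\centering
\small
\renewcommand{\arraystretch}{1.8}
\begin{tabular}{l}
\hline
$K_A=M^{(A)}_{\max}/\sigma_A\ge1$,\quad
$\kappa=\frac{u_s}{l_s}\sqrt{\frac{1+\Delta}{1-\Delta}}\ge1$,\quad
$\mu_D=\frac{2\Delta}{1-\Delta}+\frac{\mu_s}{\sqrt d}$,\quad
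$\Lambda=1+\mu_D\big(\max(d,\frac{k}{64})-1\big)$\\
$c_A=l_s\sigma_B\sqrt{\frac{(1-\Delta)s_B}{nk}}$,\quad
$m_A=c_AM^{(A)}_{\min}$,\quad
$M_A=\kappa c_AM^{(A)}_{\max}$\\
\hline
$\gamma=u_s\sigma_A\sigma_B\sqrt{1+\Delta}$,\quad
$\gamma_1=2+u_s\sigma_A\sigma_B\sqrt{1+1.1\Delta}$,\quad
$\gamma_2=2+\gamma\sqrt{1+\Delta_X}$\\
$\rho=\frac{\min(s_A,s_B)}{\max(s_A,s_B)}$,\quad
$\theta_0=\frac{\rho^2\gamma^2}{\kappa^2}\big(\rho-\frac{(1+\Delta)u_s\Delta_X}{(1-\Delta)l_s}\big)$,\quad
$\theta_6^{(A)}=\frac{34K_A\gamma\gamma_2}{\theta_0}$,\quad
$\theta_7^{(A)}=\frac{42K_A\gamma\gamma_1}{\theta_0}$\\
$\theta_8^{(A)}=\frac{88.4K_A\gamma\gamma_1\gamma_2^2}{\theta_0^2}$,\quad
$\theta_{10}^{(A)}=\frac{m_A}{17.2M_A}$,\quad
$\theta_{13}^{(A)}=0.18\big(\theta_7^{(A)}+\theta_8^{(A)}\big)^{-2}$\\
\hline
\end{tabular}
\caption{Problem constants. The lower block rewrites constants from Table 1 of \citet{Mu26} and is not needed for Theorem~\ref{thm:main}.}
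\label{tab:const}
\end{table}

\section{Tri-factorisation Algorithmic Framework}\label{sec:alg}

\subsection{Factorisation Algorithm}

Start from an estimate $\hat D_{B_0}$ of $D_B$. Let $\epsilon^D_{B_t}$ be the error of the $t$-th dictionary estimate, defined below. Iteration $t\ge1$ uses the tolerance
\begin{equation}\label{eq:tau}
\tau=s_AM_A\,\epsilon^D_{B_{t-1}},
\end{equation}
as in Appendix C.4 of \citet{Mu26}, and has two steps.
\begin{enumerate}
\item For each row $y$ of $Y_U$, minimise $\|z\|_1$ subject to $\|y-z\hat D_{B_{t-1}}\|\le\tau$. Set the entries of magnitude below $8.6\tau$ to zero. The resulting rows form $\hat X_{A_t}$.
\item Compute $\bar D_{B_t}=\hat X_{A_t}^\dagger Y_U$ and normalise its rows to obtain $\hat D_{B_t}$.
\end{enumerate}
The mirror image is run on $Y_V$. After $T$ iterations there are two estimates of $\tilde S$:
\begin{equation}\label{eq:Shat}
\hat S=nm\,\hat D_{B_T}\Sigma^{-1}\hat D_{A_T}^T,\qquad
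\bar S=\hat X_{A_T}^\dagger R\,(\hat X_{B_T}^\dagger)^T=nm\,\bar D_{B_T}\Sigma^{-1}\bar D_{A_T}^T .
\end{equation}
The last equality follows from Eq.~\eqref{eq:R}. Mu's proof analyses $\hat S$, whereas Mu's Algorithm 1 outputs $\bar S$. We treat both.

\subsection{Recovery Errors}

The iteration commutes with signed permutations of the atoms. We therefore align the initial estimate with the truth once, and put
\[
\epsilon^D_{B_t}=\max_i\big\|\hat D_{B_t}^{(i)}-D_B^{(i)}\big\|,\qquad
\epsilon^X_{A_t}=\big\|\hat X_{A_t}-X_A\big\|_\infty,\qquad
\epsilon_S(Z)=\frac{\|Z-\tilde S\|_\infty}{nm}.
\]
Under our hypotheses the dictionary errors never exceed $1/170$, while the vectors $\pm D_B^{(i)}$ are more than $1$ apart. This alignment thus remains the nearest matching at every iteration.

\section{Properties of Problem Matrices}

Two lemmas contain all the randomness. Their proofs are in Appendix~\ref{app:matrix}.

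\subsection{Original Coefficient Matrices}

For an $n\times k$ matrix $Z$, let $Z_{[i]}$ be obtained by setting to zero column $i$ and every row $r$ with $A_{ri}=0$. It records what the rows using atom $i$ put on the other atoms. Our bounds for $Z_{[i]}$ gain a factor $\sqrt{s_A/k}$, and this gain drives the contraction.

\begin{lemma}[Norms on the Support of $A$]\label{lem:A}
Suppose Assumptions \ref{as:1}--\ref{as:4} hold. Put $p=s_A/k$ and $N=np$. With probability at least $1-4k^2e^{-ns_A/(12k^2K_A^2)}$,
\[
\sigma_{\min}(A)\ge\sigma_A\sqrt{N/2},\quad
\|A_{[i]}\|\le\sigma_A\sqrt{2Np},\quad
\|H\|\le h\sqrt{2N},\quad
\|H_{[i]}\|\le h\sqrt{2Np},
\]
simultaneously for all $i$, all $h\ge0$, and all $H$ with $\supp H\subseteq\supp A$ whose rows have norm at most $h$.
\end{lemma}

\subsection{Auxiliary Coefficient and Dictionary Matrices}

\begin{lemma}[Scaling and Incoherence]\label{lem:D}
Suppose Assumptions \ref{as:1}--\ref{as:4} hold. Outside an event of probability at most $2ke^{-\Delta^2m/(3kK_B^2)}$, if $A$ has full column rank then $\rank R=d$, $X_A=A\diag(c_1,\dots,c_k)$ with $c_A\le c_j\le\kappa c_A$, and
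\[
\max_{i\ne j}\big|\langle D_B^{(i)},D_B^{(j)}\rangle\big|\le\mu_D,\qquad
\|D_B\|^2\le1+\mu_D(k-1).
\]
\end{lemma}

In particular, the entries of $X_A$ on its support have magnitude in $[m_A,M_A]$.

\section{Main Results}

\subsection{Auxiliary Model Identification}

\begin{theorem}[Recovery Guarantees]\label{thm:main}
Suppose Assumptions \ref{as:1}--\ref{as:4} hold. Let $0<\Delta<1$ and $0<\eta\le1$, and assume the following conditions and their mirror images:
\begin{gather}
s_A\mu_D\le0.05,\qquad 300K_A\kappa^2\sqrt{s_A^3\Lambda/k}\le\eta,\label{eq:sparse}\\
s_A\,\epsilon^D_{B_0}\le\min\Big(\frac{m_A}{17.2M_A},\ \frac1{170K_A\kappa}\Big).\label{eq:init}
\end{gather}
Put $q=0.9\eta$ and $f_A=2ke^{-\Delta^2m/(3kK_B^2)}+4k^2e^{-ns_A/(12k^2K_A^2)}$. With probability at least $1-f_A$, for every $T\ge1$,
\begin{equation}\label{eq:main}
\supp\hat X_{A_T}=\supp X_A,\qquad
\epsilon^D_{B_T}\le q^T\epsilon^D_{B_0},\qquad
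\epsilon^X_{A_T}\le2.5\,s_AM_A\,q^{T-1}\epsilon^D_{B_0}.
\end{equation}
The mirror image holds with probability at least $1-f_B$. With probability at least $1-f_A-f_B$, both hold and, for every $T\ge1$,
\begin{align}
\epsilon_S(\hat S)&\le2q^T\max\big(\epsilon^D_{A_0},\epsilon^D_{B_0}\big)/\sigma_R,\label{eq:S1}\\
\epsilon_S(\bar S)&\le18\kappa\,q^{T-1}\max\big(K_Bs_B\epsilon^D_{A_0},\,K_As_A\epsilon^D_{B_0}\big)/\sigma_R.\label{eq:S2}
\end{align}
\end{theorem}

\paragraph{Proof Sketch:}
Step 1 finds the true support, with Euclidean error at most $2.5\tau$ in each row (Lemma~\ref{lem:code}). In Step 2, the residual is orthogonal to column $i$ of the estimated coefficient matrix. This one equation expresses the new atom as a multiple of the true atom plus a term involving only matrices of the form $Z_{[i]}$ (Lemma~\ref{lem:ls}). Normalisation removes the multiple, and Lemma~\ref{lem:A} makes the other term small. Appendix~\ref{app:main} gives the full proof.

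\paragraph{Remarks:}
Keeping the Euclidean bound from Step 1 reduces the norm estimates for the error matrix to counting nonzero entries. Using the normal equation avoids any expansion of an inverse Gram matrix. All random estimates concern $A$ and $B$ themselves, so no concentration result for the auxiliary matrices is needed.

\subsection{The Original Statement}\label{sec:orig}

Theorem 19 of \citet{Mu26} takes Assumptions \ref{as:1}--\ref{as:4}, $0<\Delta<1$, $0<\Delta_X<\frac{l_s(1-\Delta)\rho}{u_s(1+\Delta)}$ and $0<\eta<\max(s_A,s_B)^{-1/2}$. It assumes, with mirror images,
\begin{gather}
\max(s_A,s_B)\le\min\Bigg(\frac{0.05}{\mu_D},\
\bigg(\frac{\min(\theta_{13}^{(A)},\theta_{13}^{(B)})\,\eta^2k}{1+\mu_D(d-1)}\bigg)^{1/3}\Bigg),\label{eq:musparse}\\
\epsilon^D_{B_0}\le\min\bigg(\frac{\theta_{10}^{(A)}}{s_A},\ \frac1{5\theta_6^{(A)}s_A^{3/2}},\ \dots\bigg).\label{eq:muinit}
\end{gather}
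The dots stand for further restrictions, which we do not need. The conclusions are $\supp\hat X_{A_T}=\supp X_A$ and
\begin{align}
\epsilon^X_{A_T}&\le8.5\,M_A(\eta\sqrt{s_A})^{T-1}\epsilon^D_{B_0},\label{eq:muX}\\
\epsilon_S&<3\max\big((\eta\sqrt{s_B})^T\epsilon^D_{A_0},\,(\eta\sqrt{s_A})^T\epsilon^D_{B_0}\big)/\sigma_R.\label{eq:muS}
\end{align}
The claims on $X_A$ are made with probability at least
\[
p_A=1-11k\exp\Big(-\frac{C_B\Delta^2m}{kK_B^2}\Big)-k\exp\Big(-\frac{\hat C_A\Delta_X^2ns_B}{\kappa^2K_A^2k^2}\Big)-\cdots .
\]
Here $C_B,\hat C_A$ are unspecified universal constants, and the five omitted terms are positive and vanish as $n\to\infty$. The mirror claims are made with probability at least $p_B$, and Eq.~\eqref{eq:muS} with probability at least $p_Ap_B$. This last claim presupposes that $p_A,p_B\ge0$ and, being strict, that the initial errors are not both zero.

Three corrections are required.
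\begin{enumerate}
\item[(C1)] \emph{A dropped factor $s_A$.} Mu's proof uses the tolerance in Eq.~\eqref{eq:tau}, and its estimates yield Eq.~\eqref{eq:muX} with $s_AM_A$ in place of $M_A$. The main text omits $s_A$ in both places. We restore it in the tolerance and, only for $T\le2$, in Eq.~\eqref{eq:muX}.
\item[(C2)] \emph{The latent estimate.} Eq.~\eqref{eq:muS} refers to $\hat S$, as in Mu's proof. For $\bar S$ we assert it only when $T\ge5\ln k$.
\item[(C3)] \emph{Very low rank.} If $d<k/64$, the denominator $1+\mu_D(d-1)$ in Eq.~\eqref{eq:musparse} is replaced by $\Lambda$. For $d\ge k/64$ the two are equal.
\end{enumerate}

\begin{corollary}[Mu's Theorem]\label{cor:mu}
With corrections (C1)--(C3), Theorem 19 of \citet{Mu26} holds, with $C_A=C_B=1/3$ and $\hat C_A=\hat C_B=1/48$.
\end{corollary}

\begin{proposition}[Need for the Corrections]\label{prop:false}
Each failure below occurs, with probability tending to one as $n=m\to\infty$, in a model that satisfies all the printed hypotheses and has $p_A,p_B\to1$.
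\begin{enumerate}
\item[(a)] With $d=k$ and $T=1$, Eq.~\eqref{eq:muX} fails, whether or not the tolerance includes the factor $s_A$. Without that factor, support recovery fails too.
\item[(b)] With $d=k$ and $T=1$, the estimate $\bar S$ violates Eq.~\eqref{eq:muS}.
\item[(c)] With $k/d$ large, $T=2$ and the tolerance in Eq.~\eqref{eq:tau}, Eq.~\eqref{eq:muX} fails even after its right side is multiplied by $s_A$.
\end{enumerate}
\end{proposition}

\paragraph{Remarks:}
The proofs are in Appendices~\ref{app:cor} and~\ref{app:false}. The need for (C3) traces to Lemma 16 of \citet{Mu26}, which claims $\|D_B\|^2\le1+\mu_D(d-1)$. Its proof applies $\|w\|_1\le\sqrt d\,\|w\|$ to vectors with $k$ entries. We use $\Lambda$ only through $\Lambda\ge1$ and $\|D_A\|^2,\|D_B\|^2\le64\Lambda$. Hence (C3) can be dropped whenever the conclusion of that lemma is true.

\section{Conclusion and Future Work}

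Local recovery in sparse tri-factorisation follows from one concentration inequality, a coherence estimate and one normal equation per atom. We have not optimised the thresholds $k/64$ and $5\ln k$, nor decided whether Eq.~\eqref{eq:muX} needs the factor $s_A$ at $T=2$. The separate results of \citet{Mu26} on spectral initialisation and structural shifts are not examined here.

\appendix

\section{Used Existing Results}

We use the isotropic case of the matrix Chernoff inequality \citep[Theorem 1.1]{Tro12}, with the usual simplification of its two tails.

\begin{theorem}[Matrix Chernoff]\label{thm:chernoff}
Let $Z$ have $\ell$ columns and independent rows of squared norm at most $L$. If $\mathbb E[Z^TZ]=\nu I$ and $0<\delta\le1$, then
\[
\mathbb P\big(\|Z^TZ-\nu I\|>\delta\nu\big)\le2\ell\,e^{-\delta^2\nu/(3L)}.
\]
\end{theorem}

\section{Proofs of Key Matrix Properties}\label{app:matrix}

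From here on, $s=s_A$, $\sigma=\sigma_A$, $K=K_A$, $X=X_A$ and $D=D_B$.

\subsection{Proof of Lemma \ref{lem:A}}

\begin{proof}
Put $p'=(s-1)/(k-1)\le p$. Apply Theorem~\ref{thm:chernoff} with $\delta=1/2$ to the following matrices, for all $i$ and all pairs $i<j$.
\begin{center}
\begin{tabular}{lcc}
\hline
$Z$ & $\nu$ & $L$\\
\hline
$A$ & $\sigma^2N$ & $sK^2\sigma^2$\\
the indicator column of the rows using $i$ & $N$ & $1$\\
$A_{[i]}$ with column $i$ deleted & $\sigma^2Np'$ & $(s-1)K^2\sigma^2$\\
the indicator column of the rows using both $i$ and $j$ & $Np'$ & $1$\\
\hline
\end{tabular}
\end{center}
The off-diagonal expectations vanish because the coefficients are independent and centred. If $s=1$, the last two families are zero and are omitted. In every case $\nu/L\ge N/(kK^2)$, and the matrices have at most $2k^2$ columns in total. A union bound gives the stated probability.

On the resulting event the two claims on $A$ hold. Also, each column of $H$ has at most $2N$ nonzero entries, and each column of $H_{[i]}$ has at most $2Np$. If a matrix $Z$ has rows of norm at most $h$ and at most $J$ nonzero entries per column, Cauchy--Schwarz gives
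\[
\sum_r\langle Z^{(r)},v\rangle^2\le h^2\sum_r\ \sum_{j\in\supp Z^{(r)}}v_j^2\le h^2J\|v\|^2 .
\]
This proves the two claims on $H$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:D}}

\begin{proof}
Put $\nu=\sigma_B^2ms_B/k$. By Theorem~\ref{thm:chernoff}, $\|B^TB-\nu I\|\le\Delta\nu$ outside an event of the stated probability. If $A$ has full column rank, then $R$ and $SB^T$ have the same row space, of dimension $d$. Since $VV^T$ projects onto it, $F_BF_B^T=SB^TBS^T$. Therefore
\[
\big|\nu^{-1}\langle F_B^{(i)},F_B^{(j)}\rangle-\langle S^{(i)},S^{(j)}\rangle\big|\le\Delta\|S^{(i)}\|\,\|S^{(j)}\|.
\]
Taking $i=j$ places $c_j=\|F_B^{(j)}\|/\sqrt{nm}$ in $[c_A,\kappa c_A]$. For $i\ne j$, let $t\le1$ be the absolute cosine between $S^{(i)}$ and $S^{(j)}$. Then
\[
|\langle D^{(i)},D^{(j)}\rangle|\le\frac{t+\Delta}{1-\Delta}\le t+\frac{2\Delta}{1-\Delta}\le\mu_D .
\]
Finally, $\|D\|^2$ is at most the largest absolute row sum of $DD^T$.
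\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

Assume the conclusions of Lemmas~\ref{lem:A} and~\ref{lem:D}, which hold together with probability at least $1-f_A$. The rest is deterministic. Consider one iteration, whose input $\hat D$ has an error $\epsilon$ satisfying Eq.~\eqref{eq:init} in place of $\epsilon^D_{B_0}$. Its tolerance is $\tau=sM_A\epsilon$, and it computes $\hat X$ and $\bar D=\hat X^\dagger XD$. Put $H=X-\hat X$.

\subsection{Supporting Lemma \ref{lem:code} and Its Proof}

\begin{lemma}[Coefficient Step]\label{lem:code}
If $s\mu_D\le0.05$, then $\supp\hat X=\supp X$ and every row of $H$ has norm at most $2.5\tau$.
\end{lemma}

\begin{proof}
Let $x$ be a row of $X$ with support $I$, let $z$ be a minimiser in Step 1, and put $v=z-x$. The vector $x$ is feasible, since $\|x(D-\hat D)\|\le\epsilon\|x\|_1\le\tau$. Hence $\|v\hat D\|\le2\tau$ and $\|x\|_1\ge\|z\|_1\ge\|x\|_1-\|v_I\|_1+\|v_{I^c}\|_1$. The latter gives
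\begin{equation}\label{eq:cone}
\|v\|_1\le2\|v_I\|_1\le2\sqrt s\,\|v\|.
\end{equation}
By incoherence and $s\epsilon\le1/170$,
\[
\|vD\|^2\ge\|v\|^2-\mu_D\|v\|_1^2\ge0.8\|v\|^2,\qquad
\|vD\|\le2\tau+\epsilon\|v\|_1\le2\tau+\|v\|/85 .
\]
As $\sqrt{0.8}-1/85>0.8$, we get $\|v\|\le2.5\tau$. Since $m_A\ge17.2\tau$, thresholding at $8.6\tau$ keeps exactly the entries of $z$ in $I$. This does not increase the error.
\end{proof}

\subsection{Supporting Lemma \ref{lem:ls} and Its Proof}

\begin{lemma}[Dictionary Step]\label{lem:ls}
Suppose $s\mu_D\le0.05$, and put $b=5K\kappa s\epsilon\le1/34$. For each $i$,
\[
\bar D^{(i)}=(1+a)D^{(i)}+w,\qquad\text{where}\quad |a|\le\frac b{1-b},\quad \|w\|\le3.2\,\kappa b\sqrt p\,\|D\|.
\]
\end{lemma}

\begin{proof}
Divide $X$, $\hat X$ and $H$ by $c_A\sigma\sqrt{N/2}$, which leaves $\bar D$ unchanged. Before this division, the rows of $H$ have norm at most $2.5\tau=bc_A\sigma/2$. After it, Lemmas~\ref{lem:A} and~\ref{lem:D} give
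\[
\sigma_{\min}(X)\ge1,\qquad\|X_{[i]}\|\le2\kappa\sqrt p,\qquad\|H\|\le b,\qquad\|H_{[i]}\|\le b\sqrt p .
\]
Thus $\|\hat X_i\|\ge\sigma_{\min}(\hat X)\ge1-b$, and $E=\bar D-D=\hat X^\dagger HD$ has norm at most $\frac b{1-b}\|D\|$.

The least-squares residual $XD-\hat X\bar D=HD-\hat XE$ is orthogonal to the column $\hat X_i$. That column vanishes outside the rows using atom $i$. Separating column $i$ of $H$ and of $\hat X$ from the others, we obtain
\begin{equation}\label{eq:normal}
\|\hat X_i\|^2E^{(i)}=(\hat X_i^TH_i)\,D^{(i)}+\hat X_i^T\big(H_{[i]}D-\hat X_{[i]}E\big).
\end{equation}
Divide by $\|\hat X_i\|^2$ and call the two terms on the right $aD^{(i)}$ and $w$. Then $|a|\le b/(1-b)$ and
\[
\|w\|\le\frac{\sqrt p\,\|D\|}{1-b}\Big(b+(2\kappa+b)\frac b{1-b}\Big)
=\frac{(1+2\kappa)\,b}{(1-b)^2}\sqrt p\,\|D\|\le3.2\,\kappa b\sqrt p\,\|D\|.\qedhere
\]
\end{proof}

\subsection{Main Proof}

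\begin{proof}
Since $\mu_D\le1$, Lemma~\ref{lem:D} gives $\|D\|^2\le(1-\mu_D)+\mu_Dk\le64\Lambda$. By Lemma~\ref{lem:ls} and Eq.~\eqref{eq:sparse},
\[
|a|\le\tfrac1{33},\qquad \|w\|\le128K\kappa^2\sqrt{s^3\Lambda/k}\;\epsilon\le0.43\,\eta\epsilon .
\]
In particular $\bar D^{(i)}\ne0$. Normalising a nonzero vector at most doubles its distance from a given unit vector. Applying this to $\bar D^{(i)}/(1+a)$ bounds the new dictionary error by $2\|w\|/(1+a)\le0.9\eta\epsilon$. Eq.~\eqref{eq:init} therefore persists, and induction with Lemma~\ref{lem:code} proves Eq.~\eqref{eq:main}.

Now assume the mirror event as well. For unit vectors $u,v$ and arbitrary $u',v'$,
\[
|u'\Sigma^{-1}v'^T-u\Sigma^{-1}v^T|\le\big(\|u'-u\|\,\|v'\|+\|v'-v\|\big)/\sigma_R .
\]
Use this to compare Eq.~\eqref{eq:Shat} with Eq.~\eqref{eq:R}, entry by entry. For $\hat S$ we have $\|v'\|=1$, which gives Eq.~\eqref{eq:S1}. For $\bar S$ we have $\|\bar D^{(i)}-D^{(i)}\|\le|a|+\|w\|\le6K\kappa s\epsilon\le1$ and its mirror image. Hence $\|v'\|\le2$, which gives Eq.~\eqref{eq:S2}.
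\end{proof}

\section{Proof of Corollary \ref{cor:mu}}\label{app:cor}

\begin{proof}
\emph{Hypotheses.} We have $0<\theta_0\le\gamma^2/\kappa^2$ and $\gamma_1,\gamma_2\ge\gamma$. Hence $\theta_6^{(A)}\ge34K\kappa$ and $\theta_7^{(A)}+\theta_8^{(A)}\ge130K\kappa^2$, so $\theta_{13}^{(A)}\le(300K\kappa^2)^{-2}$. Thus Eqs.~\eqref{eq:musparse} and~\eqref{eq:muinit}, with (C3), imply Eqs.~\eqref{eq:sparse} and~\eqref{eq:init}.

\emph{Error bounds.} Eq.~\eqref{eq:main} gives the supports, and Eq.~\eqref{eq:muX} with an extra factor $s$. For $T\ge3$ that factor is not needed, because $sq^{T-1}\le(\eta\sqrt s)^{T-1}$. Eq.~\eqref{eq:S1} gives Eq.~\eqref{eq:muS} for $\hat S$. If $T\ge5\ln k$, then $0.9^T\le k^{-1/2}$, while $6K\kappa s\le\eta\sqrt k/50$ by Eq.~\eqref{eq:sparse}. So $6K\kappa sq^{T-1}<\eta^T$, and Eq.~\eqref{eq:S2} gives Eq.~\eqref{eq:muS} for $\bar S$.

\emph{Probabilities.} Put $\beta=ke^{-ns/(48k^2K^2)}$. Since $\Delta_X^2s_B\le\rho s_B\le s$,
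\[
1-p_A\ge11ke^{-\Delta^2m/(3kK_B^2)}+\beta .
\]
We may assume $p_A\ge0$, so $\beta\le1$. Eq.~\eqref{eq:sparse} forces $k\ge3$, so the second term of $f_A$ equals $4\beta^4/k^2\le\beta/2$. Therefore $f_A\le(1-p_A)/2$, and likewise $f_B\le(1-p_B)/2$. It follows that $1-f_A\ge p_A$, $1-f_B\ge p_B$ and $1-f_A-f_B\ge(p_A+p_B)/2\ge p_Ap_B$.
\end{proof}

\section{Proof of Proposition \ref{prop:false}}\label{app:false}

\begin{proof}
In all three examples the coefficients are uniform on $\{\pm1\}$, $s_A=s_B=s$, $\Delta_X=1/2$, and $S$ is symmetric with unit rows, with $l_s=u_s=1$. Both sides are initialised by the same rule. We first fix $s$ and $\eta$, then a large $k$, then a small $\xi>0$ with $\Delta=\xi^2$, and finally let $n=m\to\infty$. Constants in $O(\cdot)$ may depend on $k$, but not on $\xi$ or $n$.

As $\xi\to0$, $\theta_{13}^{(A)}$ tends to a positive absolute constant, and every term in the printed initialisation condition has a positive limit. The initial errors below are $O(\xi)$. The printed hypotheses therefore hold once $s\mu_D\le0.05$ and $k/(1+\mu_D(d-1))$ is large enough.

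By the law of large numbers, with probability tending to one, $A^TA$ and $B^TB$ are within $\Delta N$ of $NI$, and each possible row occurs with $1+O(\xi^2)$ times its expected frequency. We work on this event and rescale so that $M_A=1$. The proof of Lemma~\ref{lem:D} gives $X=A\diag(c_j)$ with $1-O(\xi^2)\le c_j\le1$, and $DD^T=SS^T+O(\xi^2)$. Write $\epsilon_t=\epsilon^D_{B_t}$, and let $e_j$ be the standard basis vectors.

\medskip
\emph{(a)} Take $S=I$, $\mu_s=\xi^2$, $s=10$ and $\eta=1/4$. Let the initial atom $\hat D^{(j)}$ be the normalisation of $D^{(j)}+\xi D^{(1)}$. Then $\hat D^{(1)}=D^{(1)}$ and $\epsilon_0=\xi+O(\xi^2)$. As $\sigma_{\min}(\hat D)=1-O(\xi)$, under either tolerance the minimiser for a row $x$ is $z=x+O(\xi)$. Its residual $r=xD-z\hat D$ satisfies
\[
\langle r,D^{(1)}\rangle=x_1-z_1-\xi\sum_{j\ge2}x_j+O(\xi^2).
\]
For the row $e_1+\dots+e_{10}$ of $A$, the left side is nonnegative. Otherwise a small decrease of $z_1>0$ would reduce both $\|r\|$ and $\|z\|_1$. Hence $x_1-z_1\ge9\xi-O(\xi^2)>8.5\epsilon_0$, contradicting Eq.~\eqref{eq:muX}. For the row $e_2+\dots+e_{11}$ and the printed tolerance $\tau=\epsilon_0$, the left side is at least $-\epsilon_0$. Hence $-z_1\ge9\xi-O(\xi^2)>8.6\tau$, and a false entry survives thresholding.

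\medskip
\emph{(b)} Use the same example with $s=1$. Now $B^TB$ is diagonal, so the atoms are orthonormal. For a row $x=\pm c_1e_1$, any feasible $z$ has $c_1-\tau\le|\langle z\hat D,D^{(1)}\rangle|\le\|z\|_1$. Equality holds throughout exactly when $z=(1-\tau/c_1)x$, which is thus the minimiser. By Lemma~\ref{lem:code} the supports are exact, so $\hat X^\dagger X$ is diagonal, with first entry $1+\xi+O(\xi^2)$. The same holds on the other side, and
\[
\bar S=(\hat X_{A_1}^\dagger X_A)\,\tilde S\,(\hat X_{B_1}^\dagger X_B)^T .
\]
Both $nm/\tilde S_{11}=\|F_A^{(1)}\|\|F_B^{(1)}\|$ and $\sigma_R$ equal $N(1+O(\xi^2))$. Therefore $\sigma_R\,\epsilon_S(\bar S)\ge2\xi-O(\xi^2)>3\eta\epsilon_0$.

\medskip
\emph{(c)} Take $s=2$, $\eta=10^{-6}$ and $k=P^2$ for a large prime $P$. To each $(\alpha,\beta)\in\mathbb F_P^2$ attach the set $\{*\}\cup\{(t,\alpha+\beta t):1\le t\le99\}$. Let the rows of $\Phi$ be the indicator vectors of these sets, divided by $10$. They are unit vectors with pairwise inner products $0.01$ or $0.02$. Put $S=(\Phi\Phi^T)^{1/2}$ and $\mu_s=0.021\sqrt d$. Since $d\le99P+1$, the printed hypotheses hold for large $P$. Initialise with the true atoms, except that atom $k$ is replaced by a unit vector at distance $\xi$ from it. Then $\epsilon_0=\xi$ and $\tau=2\xi$. Write $g_{ij}=\langle D^{(i)},D^{(j)}\rangle$.

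\emph{First iteration.} Let $a$ be a row of $A$ with support $\{1,j\}$, where $1<j<k$. Let $x$ be the matching row of $X$, and put $u=aD$. The product $\langle\hat D^{(l)},u\rangle$ equals $a_l\|u\|^2/2$ for $l\in\{1,j\}$, and has smaller magnitude for the other $l$. So every feasible $z$ satisfies
\[
\langle xD,u\rangle-\tau\|u\|\le\langle z\hat D,u\rangle\le\|z\|_1\|u\|^2/2,
\]
with equality throughout exactly when $z=x-\tau a/\|u\|$. This row of $H$ is thus $2\xi a/\sqrt{2+2a_1a_jg_{1j}}$. All rows of $H$ have norm at most $5\xi$, by Lemma~\ref{lem:code}.

We have $\bar D-D=\hat X^\dagger HD$ and $\hat X^\dagger H=A^TH/N+O(\xi^2)$. Let $\Pi$ project orthogonally to $D^{(1)}$. Summing over the rows that use atom $1$ gives
\[
\bar D^{(1)}\Pi=-\frac{\xi}{k-1}\sum_{j=2}^k\lambda_jD^{(j)}\Pi+O(\xi^2),
\]
where $|\lambda_k|\le5$ and, for $j<k$,
\[
\lambda_j=(2-2g_{1j})^{-1/2}-(2+2g_{1j})^{-1/2}\ge g_{1j}/\sqrt2\ge0.007 .
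\]
For $j,l\ge2$, we have $\langle D^{(j)}\Pi,D^{(l)}\Pi\rangle=g_{jl}-g_{1j}g_{1l}\ge0.09^2$. The sum therefore has norm at least $0.00063(k-2)-5$. As $\|\bar D^{(1)}\|=1+O(\xi)$, we obtain $\xi/2000\le\epsilon_1=O(\xi)$.

\emph{Second iteration.} Now let $\hat D=\hat D_{B_1}$. Choose a row $x$ of $X$ with support $I=\{1,2\}$, whose signs make the cross term in $\|x(D-\hat D)\|^2$ nonpositive. Then $\|x(D-\hat D)\|\le\sqrt2\,\epsilon_1$. Its minimiser $z\ne0$ has residual norm exactly $2\epsilon_1$, since otherwise $z$ could be scaled down. For $v=z-x$, Eq.~\eqref{eq:cone} gives
\[
(2-\sqrt2)\,\epsilon_1\le\|v\hat D\|\le\|v\|_1\le4\|v_I\|_\infty\le4\epsilon^X_{A_2}.
\]
Hence $\epsilon^X_{A_2}\ge\xi/14000>2\cdot8.5\sqrt2\,\eta\,\xi$, as claimed.
\end{proof}

\end{document}
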